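# Uniform approach of random distribution laws without tightness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belyaev showed that random distribution laws (d.l.'s) which weakly approach, in probability, a uniformly tight and uniformly continuous sequence of non-random d.l.'s also approach it uniformly over half-lines. We remove tightness, keep a local continuity assumption, and find all pointwise measurable classes of Borel sets in $\mathbf R^d$ over which the approach remains uniform. There is one criterion for approach in probability and another for almost sure approach (Theorem 2). Both involve only finite patterns of incidence between points and sets. Half-lines, half-spaces and ellipsoids satisfy the first criterion but not the second. The almost sure statement fails even for normal d.l.'s on the line with variances at least one. The statement in probability fails for a class of Vapnik–Chervonenkis dimension two.

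The proof rests on a dichotomy. If the mean error is at most $\varepsilon$ for each test function bounded by one, then the worst mean uniform error over a class either decreases at least as fast as a power of $\varepsilon$ or equals one for every $\varepsilon>0$. For half-spaces in dimension $d\ge2$ its exact order is $\varepsilon^{2/(d+1)}$.

*Key words:* random distribution laws, weak approach, tightness, uniformity classes, cut norm, half-spaces

*AMS subject classification:* Primary 60B10; secondary 60F15, 62G09

## 1 Introduction

An estimated distribution law (d.l.) $P_n=\mathcal L(X_n\mid Z_n)$ is often used in place of an unknown non-random d.l. $Q_n=\mathcal L(Y_n)$. A region selected with the help of $P_n$ depends on the data $Z_n$, so $P_n$ should be close to $Q_n$ uniformly over all regions that might be selected. Belyaev [3], and Belyaev and Sjöstedt-de Luna [4], introduced weakly approaching sequences in order to compare $P_n$ with $Q_n$ without a limit d.l. and without normalizing constants or matrices. Corollary 1 in [3] gives the required uniformity for distribution functions (d.f.'s). However, it assumes that $(Q_n)$ is uniformly tight, which brings back limit d.l.'s along subsequences. In this paper we determine how much of that corollary is true without tightness.

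For a fixed limit, the uniformity classes of weak convergence were found by Billingsley and Topsøe [6]. The recent theory of relative weak convergence of Palm and Nagler [18] allows moving d.l.'s but assumes relative compactness. Non-tight sequences of non-random d.l.'s were studied by D'Aristotile, Diaconis and Freedman [9], and by Davydov and Rotar [10], who proved uniformity over uniformly bounded, uniformly equicontinuous classes of functions. The closest result for random d.l.'s is due to van Handel [13]. It identifies the separable uniformity classes for almost sure setwise convergence to a fixed limit, and they include all separable Vapnik–Chervonenkis (VC) classes. Van Handel also showed that the underlying bracketing numbers cannot be bounded uniformly in the limit d.l., so that argument does not extend to a moving target.

For a moving target the answer is different, and it depends on the mode of approach. Theorem 1 gives a dichotomy for the worst uniform error. Theorem 2 deduces necessary and sufficient conditions for uniformity, in probability and almost surely, for targets that satisfy a local continuity assumption. Examples 1 and 2 separate the two conditions from each other and from the VC property. Theorem 3 gives matching upper and lower bounds for half-spaces.

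We write $Pf=\int f\,dP$, and $1_A$ for the indicator of $A$. The set of bounded continuous functions on $\mathbf R^d$ is $\mathcal C_b$. Further, $B_R=\{x:|x|\le R\}$ and $S_R=B_R^c$. The set of points at distance at most $h$ from both $C$ and $C^c$ is $\partial_hC$. The normal d.l. with mean $y$ and variance $s^2$ is $N_1(y,s^2)$, and $K$ stands for constants that depend only on $d$.

Throughout, $\mathbb C$ is a non-empty *pointwise measurable* class of Borel subsets of $\mathbf R^d$. This means that every $1_C$, $C\in\mathbb C$, is the pointwise limit of a sequence of indicators from one countable subclass. Lower orthants, closed half-spaces and closed ellipsoids form such classes. Our object of study is
$$\Delta(P,Q):=\sup_{C\in\mathbb C}|P(C)-Q(C)|.$$
The supremum can be restricted to the countable subclass, and hence it is a random variable.

## 2 Uniformly approaching sequences of distribution laws

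We first recall the notion introduced in [3].

**Definition 1** Random d.l.'s $P_n$ *weakly approach* non-random d.l.'s $Q_n$ in probability (almost surely) if, for each $c\in\mathcal C_b$, $P_nc-Q_nc\to0$ in probability (almost surely).

The exceptional null set may depend on $c$. The only assumption imposed on $(Q_n)$ will be
$$AB:\qquad \lim_{h\to0}\ \limsup_{n\to\infty}\ \sup_{C\in\mathbb C}Q_n(\partial_hC\cap B_R)=0\quad\text{for every }R .$$
For half-lines it follows from the uniform continuity of the d.f.'s assumed in [3].

**Remark.** Assumption $AB$ cannot be weakened. If it fails, then $Q_{n_k}(\partial_{h_k}C_k\cap B_R)\ge\eta>0$ along a subsequence, with $h_k\to0$. Move this mass by at most $2h_k$, either into $C_k$ or into $C_k^c$. Both operations preserve weak approach, and one of them changes the probability of $C_k$ by at least $\eta/2$. $\square$

**Definition 2** $\mathbb C$ is a *Pólya class in probability (almost surely)* if $\Delta(P_n,Q_n)\to0$ in probability (almost surely) whenever $(Q_n)$ satisfies $AB$ and $P_n$ weakly approaches $Q_n$ in probability (almost surely).

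The criteria use two indices. For a non-empty Borel set $S$ let
$$\mathcal E_1=\{(x,C)\in S\times\mathbb C:x\in C\},\qquad \mathcal E_0=\{(x,C)\in S\times\mathbb C:x\notin C\}.$$
A *rectangle* is a non-empty product subset of $S\times\mathbb C$. The *cut norm* of a finitely supported signed measure $\tau$ on $S\times\mathbb C$ is
$$\|\tau\|_\square:=\max_{|f|,|g|\le1}\Big|\sum_{x,C}f(x)g(C)\tau(x,C)\Big|.$$
The maximum is attained at a *sign pair*, that is, a pair $(f,g)$ of functions with values $\pm1$.

**Definition 3** Let $\pi_i$ run over the finitely supported probability measures on $\mathcal E_i$, $i=0,1$. Let $\rho$ run over the finitely supported product probability measures on $S\times\mathbb C$. Put
$$\kappa(S):=1\wedge\inf_{\pi_0,\pi_1,\rho}\ \max_{i=0,1}\|\pi_i-\rho\|_\square,\qquad 
\sigma(S):=1\wedge\inf_{\pi_0,\pi_1}\tfrac12\|\pi_1-\pi_0\|_\square ,$$
where $\inf\emptyset=\infty$.

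Clearly $\sigma(S)\le\kappa(S)$. The equality $\sigma(S)=0$ says that incidences and non-incidences can be weighted so that they look alike on all rectangles. The equality $\kappa(S)=0$ says that both can be made to look like the same independent pair. Up to constant factors, $\sigma$ is the discrepancy of communication complexity. By Linial and Shraibman [16] it is therefore comparable to the best margin with which the finite incidence patterns can be represented by half-spaces of a Hilbert space.

For the difference $D$ of two random measures of mass at most one we put
$$\|D\|_S:=\sup\{E|Df|: f\text{ Borel},\ |f|\le1_S\},\qquad \|D\|:=\|D\|_{\mathbf R^d}.$$
The supremum is outside the expectation. For instance, $\|P-Q\|\le M^{-1/2}$ when $P$ is the empirical d.l. of $M$ independent observations from $Q$. If $S$ is open, the supremum can be restricted to continuous $f$ with compact support in $S$. For $D=P-Q$ this follows by approximation in $L^1$ of the finite measure $E(P+Q)$.

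**Lemma 1** *Let both $P_n$ and $Q_n$ be random d.l.'s, and let $D_n=P_n-Q_n$. If $D_nc\to0$ in probability for each $c\in\mathcal C_b$, then*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\|D_n\|_{S_R}=0 .$$

**Proof.** By bounded convergence, $E|D_nc|\to0$ for each $c\in\mathcal C_b$. If the assertion fails, there is an $\eta>0$ such that $\limsup_n\|D_n\|_{S_R}>4\eta$ for all $R$. Put $R_1=1$. Given $R_k$ and $c_1,\dots,c_{k-1}$, choose $n_k>n_{k-1}$ and a continuous $c_k$ with compact support in $S_{R_k}$ such that
$$|c_k|\le1,\qquad E|D_{n_k}c_k|>4\eta,\qquad E|D_{n_k}(c_1+\dots+c_{k-1})|<\eta .$$
Then choose $R_{k+1}>R_k+1$ such that $B_{R_{k+1}}$ contains the support of $c_k$ and $E(P_{n_k}+Q_{n_k})(S_{R_{k+1}})<\eta$.

The supports are disjoint and tend to infinity, so $c=\sum_kc_k$ belongs to $\mathcal C_b$. But $E|D_{n_k}c|>2\eta$ for all $k$, a contradiction. $\square$

The next lemma reduces bounds for $\Delta$ to a finite problem.

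**Lemma 2** *Let $P,Q$ be random measures of mass at most one, carried by $S$, with $\|P-Q\|\le\varepsilon$. Then*
$$E\Delta(P,Q)\le2\varepsilon+2\sup\,(\nu-\pi)(\mathcal E_i).\tag{1}$$
*The supremum is over $i=0,1$, over finite rectangles $\mathcal R_0=\mathcal X\times\mathbb C'\subset S\times\mathbb C$, and over non-negative measures $\pi,\nu$ on $\mathcal R_0$ of mass at most one with $\|\pi-\nu\|_\square\le\varepsilon$. If $Q$ is non-random, only product measures $\nu$ are needed.*

**Proof.** By monotone convergence it is enough to treat a finite subclass $\mathbb C'$. It cuts $S$ into finitely many non-empty atoms. Choose one point $x$ in each atom, call that atom $A_x$, and let $\mathcal X$ be the set of chosen points. For a random element $\Gamma$ of $\mathbb C'$ define
$$\pi(x,C)=E\big(P(A_x)1_{\{\Gamma=C\}}\big),\qquad \nu(x,C)=E\big(Q(A_x)1_{\{\Gamma=C\}}\big).$$
If $Q$ is non-random, then $\nu$ is a product measure.

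Put $D=P-Q$ and extend functions on $\mathcal X$ to be constant on atoms. Then $(\pi-\nu)(f\otimes g)=E(g(\Gamma)Df)$, so $\|\pi-\nu\|_\square\le\varepsilon$. Also
$$-ED(\Gamma)=(\nu-\pi)(\mathcal E_1),\qquad ED(\Gamma)\le\varepsilon+(\nu-\pi)(\mathcal E_0).$$
Let $\Gamma_+$ maximize and $\Gamma_-$ minimize $D(C)$ over $\mathbb C'$, and fix $C_1\in\mathbb C'$. Taking expectations in
$$\max_{C\in\mathbb C'}|D(C)|\le|D(C_1)|+D(\Gamma_+)-D(\Gamma_-)$$
gives (1). $\square$

Part (i) of the following lemma is the main step of the paper.

**Lemma 3** *Let $P,Q$ be random measures of mass at most one, carried by $S$.*

*(i) If $Q$ is non-random and $\kappa=\kappa(S)>0$, then $E\Delta(P,Q)\le18\,\|P-Q\|^{\kappa^2/64}$.*

*(ii) If $\sigma=\sigma(S)>0$, then $E\Delta(P,Q)\le18\,\|P-Q\|^{\sigma^2/64}$.*

**Proof.** Since $\Delta\le1$, it suffices to bound the right side of (1) for $0<\varepsilon<1$. Take $\mathcal R_0,\pi,\nu$ as in Lemma 2. We may assume that $\nu\ne0$ and that $\mathcal R_0$ meets both $\mathcal E_0$ and $\mathcal E_1$, since otherwise $(\nu-\pi)(\mathcal E_i)\le\varepsilon$. Put $m=\lceil\frac12\log(1/\varepsilon)\rceil$.

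(i) We construct a randomized procedure which, for most pairs under $\nu$, rejects $\mathcal E_0$ or $\mathcal E_1$, and which seldom rejects wrongly for any fixed pair.

For a rectangle $\mathcal R\subset\mathcal R_0$ let $\rho_{\mathcal R}=\nu(\cdot\mid\mathcal R)$. If $\nu(\mathcal R)=0$, let $\rho_{\mathcal R}$ be uniform on $\mathcal R$. In both cases $\rho_{\mathcal R}$ is a product measure. By Definition 3 there is an index $i(\mathcal R)\in\{0,1\}$ such that every probability measure on $\mathcal E_{i(\mathcal R)}\cap\mathcal R_0$ is at cut distance at least $\kappa$ from $\rho_{\mathcal R}$. The minimax theorem for finite games gives a distribution $\Lambda_{\mathcal R}$ on sign pairs whose mean $F_{\mathcal R}=\int f\otimes g\,d\Lambda_{\mathcal R}$ satisfies
$$F_{\mathcal R}(z)-\rho_{\mathcal R}F_{\mathcal R}\le-\kappa,\qquad z\in\mathcal E_{i(\mathcal R)}\cap\mathcal R_0.\tag{2}$$

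Given $z=(x,C)\in\mathcal R_0$, perform $m$ steps. At step $k$ draw $(f_k,g_k)$ from $\Lambda_{\mathcal R_{k-1}}$ and put
$$i_k=i(\mathcal R_{k-1}),\qquad \xi_k=f_k(x)g_k(C)-\rho_{\mathcal R_{k-1}}F_{\mathcal R_{k-1}},$$
$$\mathcal R_k=\{(x',C')\in\mathcal R_{k-1}:f_k(x')=f_k(x),\ g_k(C')=g_k(C)\}.$$
The *record* $\mathbf t=(f_k,g_k,f_k(x),g_k(C))_{k\le l}$ of the first $l$ steps determines $i_k$, $\xi_k$ and $\mathcal R_k$ for $k\le l$. When the procedure starts from $z$, this record has probability
$$w(\mathbf t)1_{\mathcal R_l}(z),\qquad w(\mathbf t):=\prod_{k\le l}\Lambda_{\mathcal R_{k-1}}(f_k,g_k).\tag{3}$$
Each sign pair has at most four possible pairs of values. Hence the weights $w(\mathbf t)$ of all records of length $m$ sum to at most $4^m$.

For $i=0,1$ let $V_i$ be the number of steps with $i_k=i$, and let $T_i$ be the sum of $\xi_k$ over these steps. We *reject* $\mathcal E_i$ if
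$$V_i\ge m/2\quad\text{and}\quad T_i\ge-\kappa m/4 .$$
Let $p_i(z)$ be the probability of this event. By (3), $p_i$ is a non-negative combination of indicators of rectangles with total weight at most $4^m$. Therefore
$$|(\pi-\nu)p_i|\le4^m\varepsilon.\tag{4}$$

Fix $z\in\mathcal E_i\cap\mathcal R_0$. By (2), the variables $(\xi_k+\kappa)1_{\{i_k=i\}}$ are supermartingale differences. Given the past, each lies in an interval of length 2. Rejection of $\mathcal E_i$ forces their sum $T_i+\kappa V_i$ to be at least $\kappa m/4$. The Azuma–Hoeffding inequality gives
$$p_i\le\delta\ \text{ on }\mathcal E_i\cap\mathcal R_0,\qquad \delta:=e^{-\kappa^2m/32}.\tag{5}$$

Now draw $z$ from $\rho_{\mathcal R_0}$. By (3), the conditional distribution of $z$ given the record of $k-1$ steps is $\rho_{\mathcal R_{k-1}}$. Given that record, $(f_k,g_k)$ is independent of $z$. Thus the $\xi_k1_{\{i_k=i\}}$ are martingale differences with respect to the records, and $\Pr(T_i<-\kappa m/4)\le\delta$ for $i=0,1$. One of $V_0,V_1$ is at least $m/2$, so
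$$\nu(1-p_0-p_1)\le2\delta.\tag{6}$$

Using (5), (6), (4) and again (5), we obtain
$$\nu(\mathcal E_i)\le\nu(1-p_i)+\delta\le\nu p_{1-i}+3\delta\le\pi p_{1-i}+3\delta+4^m\varepsilon\le\pi(\mathcal E_i)+4\delta+4^m\varepsilon.\tag{7}$$
Here $\delta\le\varepsilon^{\kappa^2/64}$ and $4^m\varepsilon\le4\varepsilon^{1-\log2}\le4\varepsilon^{\kappa^2/64}$. Substitution in (1) proves (i).

(ii) The minimax theorem now gives a single distribution on sign pairs, with mean $F$, and a number $b$ such that $F\ge b+\sigma$ on $\mathcal E_1\cap\mathcal R_0$ and $F\le b-\sigma$ on $\mathcal E_0\cap\mathcal R_0$. Use this distribution at all $m$ steps. Reject $\mathcal E_0$ if $\sum_kf_k(x)g_k(C)\ge bm$, and reject $\mathcal E_1$ otherwise.

Then (4) holds as before. Hoeffding's inequality gives (5) with $\sigma$ in place of $\kappa$. Since $p_0+p_1=1$, inequality (6) holds for every $\nu$. Hence (7) applies. $\square$

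When an index vanishes, the uniform error can be as large as possible.

**Lemma 4** *Let $0<\eta<1$. If $\sigma(S)=0$, there is a random pair $(P,Q)$ of d.l.'s carried by $S$, taking finitely many values, such that*
$$\|P-Q\|\le\eta\quad\text{and}\quad\Delta(P,Q)\ge1-\eta\ \text{ surely}.\tag{8}$$
*If $\kappa(S)=0$, then $Q$ can be taken non-random.*

**Proof.** Let $\sigma(S)=0$, and take $\pi_0,\pi_1$ with $\|\pi_1-\pi_0\|_\square\le\eta/3$. Their marginals $\lambda_0,\lambda_1$ on $\mathbb C$ are within $\eta/3$ of each other in $\ell^1$. Hence the normalization $\lambda$ of $\lambda_0\wedge\lambda_1$ is within $\eta/3$ of both. Draw $\Gamma$ from $\lambda$. Let $P=\pi_1(\cdot\mid\Gamma)$ and $Q=\pi_0(\cdot\mid\Gamma)$ be the conditional d.l.'s of the point. Then $P(\Gamma)=1$, $Q(\Gamma)=0$, and
$$\|P-Q\|\le\|\pi_1-\pi_0\|_\square+\|\lambda-\lambda_0\|_1+\|\lambda-\lambda_1\|_1\le\eta .$$

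Let $\kappa(S)=0$. Suppose first that $\mathbb C$ shatters arbitrarily large finite subsets of $S$. Take $Q$ uniform on a shattered set of $M^2$ points, and let $P$ be the empirical d.l. of $M$ independent observations from $Q$. Then $\|P-Q\|\le M^{-1/2}$ and $\Delta(P,Q)\ge1-1/M$.

Otherwise $\mathbb C$ is a VC class on $S$. By Dudley's entropy bound [11] there is an $N$ such that, for every probability measure $\mu$ on $S$, the class splits into at most $N$ parts within each of which $\mu(C\triangle C')\le\eta/2$. Put $\varepsilon=\eta/(8N)$ and choose $\pi_0,\pi_1,\mu,\lambda$ with
$$\|\pi_i-\mu\otimes\lambda\|_\square\le\varepsilon,\qquad i=0,1.$$
Take a part $\mathbb B$ with $\lambda(\mathbb B)\ge1/N$, and a set $C_0\in\mathbb B$. If $\mu(C_0)\le1/2$, put $A=C_0^c$ and $i=1$. Otherwise put $A=C_0$ and $i=0$. For $Q=\mu(\cdot\mid A)$ we have $|Q(C)-i|\ge1-\eta$ for all $C\in\mathbb B$.

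Restrict $\pi_i$ to $A\times\mathbb B$ and divide by $\mu(A)\lambda(\mathbb B)\ge1/(2N)$. The result is within $2N\varepsilon$ of $Q\otimes\lambda(\cdot\mid\mathbb B)$ in cut norm, and its mass is within $2N\varepsilon$ of one. Hence $\pi'=\pi_i(\cdot\mid A\times\mathbb B)$ is within $4N\varepsilon$ of that product. Its marginal $\lambda'$ on $\mathbb C$ is then within $4N\varepsilon$ of $\lambda(\cdot\mid\mathbb B)$ in $\ell^1$.

Draw $\Gamma$ from $\lambda'$ and put $P=\pi'(\cdot\mid\Gamma)$. Then $\Gamma\in\mathbb B$, $P(\Gamma)=i$, and
$$\|P-Q\|=\|\pi'-Q\otimes\lambda'\|_\square\le8N\varepsilon=\eta.\qquad\square$$

We define the *modulus* of $\mathbb C$ by
$$\omega(\varepsilon):=\sup\{E\Delta(P,Q):\ P\text{ a random d.l.},\ Q\text{ a non-random d.l.},\ \|P-Q\|\le\varepsilon\}.$$
Lemmas 3 and 4 with $S=\mathbf R^d$ give the following result.

**Theorem 1 (Dichotomy for the uniform error)** *Let $\kappa=\kappa(\mathbf R^d)$. If $\kappa>0$, then $\omega(\varepsilon)\le18\,\varepsilon^{\kappa^2/64}$ for all $\varepsilon>0$. If $\kappa=0$, then $\omega(\varepsilon)=1$ for all $\varepsilon>0$.*

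In particular, the inequality $\omega(\varepsilon_0)<1$ for a single $\varepsilon_0>0$ already forces a power rate.

The two modes of approach differ because, in the almost sure mode, a sequence of non-random targets can imitate a random target.

**Lemma 5** *Suppose that for each $k\ge1$ there is a random pair $(P^k,Q^k)$ of d.l.'s which takes finitely many values and satisfies (8) with $\eta=2^{-k}$. List the values $(P^{kj},Q^{kj})$ of all these pairs in order of increasing $k$, and let $Q_n$ be the second member of the $n$th pair. Then there are independent random d.l.'s $P_n$, each equal to one of the two members of the $n$th pair, which weakly approach $Q_n$ almost surely and satisfy*
$$\limsup_{n\to\infty}\Delta(P_n,Q_n)=1\quad\text{a.s.}$$

**Proof.** Let the $n$th pair be $(P^{kj},Q^{kj})$, and let $p_{kj}$ be its probability. Independently for different $n$, put $P_n=P^{kj}$ with probability $p_{kj}$, and $P_n=Q^{kj}$ otherwise. For $|c|\le1$,
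$$\sum_nE|P_nc-Q_nc|=\sum_kE|P^kc-Q^kc|\le1,$$
so $P_nc-Q_nc\to0$ a.s. Since $\sum_{k,j}p_{kj}=\infty$, the second Borel–Cantelli lemma shows that the first alternative occurs infinitely often a.s. $\square$

**Theorem 2 (Characterization of Pólya classes)**

*(i) $\mathbb C$ is a Pólya class in probability iff $\kappa(S_R)>0$ for some $R$.*

*(ii) $\mathbb C$ is a Pólya class almost surely iff $\sigma(S_R)>0$ for some $R$.*

*If the condition in (i) fails, there is a counterexample with $\Delta(P_n,Q_n)\to1$ surely. If the condition in (ii) fails, there is one with $\limsup_n\Delta(P_n,Q_n)=1$ a.s.*

**Proof.** (Necessity). If $\kappa(S_R)=0$ for all $R$, take $(P_n,Q_n)$ from Lemma 4 with $S=S_n$ and $\eta=2^{-n}$. If $\sigma(S_R)=0$ for all $R$, take $(P^k,Q^k)$ from Lemma 4 with $S=S_k$ and $\eta=2^{-k}$, and apply Lemma 5. In both cases $Q_n(B_R)=0$ for each $R$ and all large $n$, so $AB$ holds.

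(Sufficiency). Let $\gamma>0$ be the value of the relevant index on $S_{R_0}$. For $R\ge R_0$ take a continuous $\phi$ with $1_{B_R}\le\phi\le1_{B_{R+1}}$. Then
$$\Delta(P_n,Q_n)\le\Delta(\phi P_n,\phi Q_n)+\Delta\big((1-\phi)P_n,(1-\phi)Q_n\big)=:\Delta_n'+\Delta_n''.\tag{9}$$

For $h>0$ write $\phi=\phi_1+\dots+\phi_J$, where the $\phi_j\ge0$ are continuous and have non-empty supports of diameter at most $h$. Let $l_C$ be the sum of those $\phi_j$ whose supports lie in $C$, and $u_C$ the sum of those whose supports meet $C$. Then $l_C\le\phi1_C\le u_C$ and $u_C-l_C\le1_{\partial_hC\cap B_{R+1}}$. Hence
$$\Delta_n'\le\sum_{j\le J}|P_n\phi_j-Q_n\phi_j|+\sup_CQ_n(\partial_hC\cap B_{R+1}).$$
Let $n\to\infty$ and then $h\to0$ along a sequence. By $AB$, $\Delta_n'\to0$ in probability in case (i), and a.s. in case (ii).

In case (i), Lemma 3(i) with $S=S_{R_0}$ gives $E\Delta_n''\le18\|P_n-Q_n\|_{S_R}^{\gamma^2/64}$. Therefore
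$$\limsup_nE\Delta(P_n,Q_n)\le18\limsup_n\|P_n-Q_n\|_{S_R}^{\gamma^2/64}.\tag{10}$$
By Lemma 1 the right side tends to zero as $R\to\infty$.

In case (ii), put $L=\limsup_n\Delta(P_n,Q_n)$. Let $n(k)$ be the first $n\ge k$ with $\Delta(P_n,Q_n)\ge L-1/k$. This is a finite random index, and both $P_{n(k)}$ and $Q_{n(k)}$ are random d.l.'s. Almost sure convergence is preserved along $n(k)$. Thus Lemma 1 applies to these d.l.'s, and $\Delta'_{n(k)}\to0$ a.s. Lemma 3(ii) gives (10) for the sequence $(P_{n(k)},Q_{n(k)})$. Letting $R\to\infty$, we obtain $EL=0$. $\square$

**Note.** If $(Q_n)$ is uniformly tight, the bound $\Delta_n''\le(P_n+Q_n)(1-\phi)$ suffices in (9). If $P_n$ is non-random, the bound $\Delta_n''\le\|P_n-Q_n\|_{S_R}$ suffices. In these two cases $AB$ and weak approach give uniformity over every class, in either mode. Restrictions on $\mathbb C$ arise only when randomness and lack of tightness occur together. $\square$

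We now apply the criteria. The first application removes tightness from Corollary 1 in [3] and extends it to the usual multivariate regions.

**Corollary 1** *Suppose that, for a fixed $b$, each $C\in\mathbb C$ is a Boolean combination of $b$ sets $\{p\ge0\}$, where the $p$ are polynomials of degree at most $b$. Then $\kappa(\mathbf R^d)>0$, and $\mathbb C$ is a Pólya class in probability. Moreover, for $d=1$, weak approach in probability implies that the Lévy distance between $P_n$ and $Q_n$ tends to zero in probability, with no assumption on $(Q_n)$.*

**Proof.** We use the following theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [2]. Any two finite multisets of vectors in $\mathbf R^l$ have submultisets, each of proportion at least $2^{-l-1}$, such that the scalar products between them are all non-negative or all negative. By rational approximation the same holds for finitely supported probability weights.

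Apply this $b$ times, to the vectors of monomials of $x$ and the coefficient vectors of the successive polynomials defining $C$. On the resulting rectangle, whether $x\in C$ depends only on $C$. Keep the heavier of the two groups of sets. It follows that every finitely supported product probability measure $\rho$ gives mass at least $\gamma=\gamma(b,d)>0$ to a rectangle contained in some $\mathcal E_i$. Since $\pi_{1-i}$ vanishes on this rectangle, $\kappa(S)\ge\gamma$ for every $S$. Theorem 2(i) applies.

For the last assertion, convolve $P_n$ and $Q_n$ with the uniform d.l. on $[0,h]$. Weak approach is preserved and $AB$ holds for half-lines. So the uniform distance between the smoothed d.f.'s tends to zero in probability. The Lévy distance between $P_n$ and $Q_n$ exceeds it by at most $h$. $\square$

The almost sure version of Corollary 1 in [3] is false without tightness, even for normal d.l.'s.

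**Example 1** *There are non-random normal d.l.'s $Q_n$ and independent random normal d.l.'s $P_n$ on the line, all with variances at least one, such that $P_n$ weakly approaches $Q_n$ almost surely, while their d.f.'s satisfy*
$$\limsup_{n\to\infty}\ \sup_x|F_n(x)-G_n(x)|=1\quad\text{a.s.}$$

**Proof.** Let $\mathbb C$ be the class of half-lines $(-\infty,x]$. Let $y$ and $\log s$ be independent and uniform on $[-M,M]$ and $[0,T]$, respectively. For $a>0$ put
$$P=N_1(y+as,s^2),\qquad Q=N_1(y,s^2).$$
Then $\Delta(P,Q)=2\Phi(a/2)-1$, where $\Phi$ is the standard normal d.f.

For $|f|\le1$ let $f_0=f1_{[-2M,2M]}$. As a function of $y\in\mathbf R^1$, $(P-Q)f_0$ has Fourier transform $\hat f_0(t)(e^{\mathrm iast}-1)e^{-s^2t^2/2}$. By Plancherel's theorem,
$$E|(P-Q)f_0|^2\le\frac{\|f_0\|_2^2}{2MT}\,\sup_t\int_0^\infty a^2s^2t^2e^{-s^2t^2}\frac{ds}s\le\frac{a^2}T .$$
For fixed $a$ and $T$, the mass of $P+Q$ outside $[-2M,2M]$ tends to zero as $M\to\infty$, uniformly in $(y,s)$. Thus (8) holds with any prescribed $\eta$ if we choose first $a$, then $T$, and then $M$ large.

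Rounding $(y,s)$ to a fine finite grid in $[-M,M]\times[1,e^T]$ changes $P$ and $Q$ arbitrarily little in total variation and leaves $\Delta$ unchanged. Lemma 5 completes the proof. $\square$

**Note.** The d.f.'s $G_n$ have a common Lipschitz constant, so they are uniformly continuous in the sense of [3]. By Theorem 2(ii), half-lines have $\sigma(\mathbf R^1)=0$. Every finite incidence pattern of points and half-lines can be reproduced on a coordinate axis inside $S_R$ by lower orthants, by half-spaces, or by ellipsoids. Passing to image measures does not increase the cut norm. Hence each of these three classes is a Pólya class in probability but not almost surely. $\square$

The next example uses the class of lines in finite projective planes, which appears in Alon, Haussler and Welzl [1] and in [13].

**Example 2** *There is a countable class of subsets of the line, of VC dimension two, which is not a Pólya class in probability.*

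**Proof.** Let $q$ be the $n$th prime. Represent the $q^2+q+1$ points of the projective plane of order $q$ by intervals $[j,j+1)$, $j\in\mathbb Z$, using different intervals for different planes. Let $\mathbb C$ consist of all lines of all these planes. Two members share at most one interval, and the VC dimension is two.

Let $Q_n$ be uniform on the $n$th plane, and let $P_n$ be uniform on a uniformly chosen line of that plane. Then $Q_n(\partial_hC)\le2h$ and $\Delta(P_n,Q_n)\ge1-1/q$. Each point lies on $q+1$ lines and each pair of points on one line. For $|f|\le1$ this gives
$$E|P_nf-Q_nf|^2\le q/(q+1)^2\to0.\qquad\square$$

Finally we determine the modulus for half-spaces. Two known results are needed.

**Proposition 1 (Grothendieck's theorem, see Pisier [19])** *There is an absolute constant $K_G$ with the following property. For every signed measure $\tau$ on a finite product set there are probability measures $\alpha,\beta_0$ on the factors such that, for all $f,g$,*
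$$|\tau(f\otimes g)|\le K_G\|\tau\|_\square\|f\|_{L^2(\alpha)}\|g\|_{L^2(\beta_0)}.$$

**Proposition 2 (Cutting lemma, Chazelle and Friedman [8], see also Matoušek [17])** *Given $N$ hyperplanes in $\mathbf R^d$ and $1<r\le N$, the space can be covered by at most $Kr^d$ closed convex cells with non-empty interiors, such that each interior meets at most $N/r$ of the hyperplanes.*

**Theorem 3 (Exact order of the modulus for half-spaces)** *Let $\mathbb C$ be the class of closed half-spaces in $\mathbf R^d$. For $0<\varepsilon\le1/2$, up to positive factors depending only on $d$,*
$$\omega(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)\quad(d=1),\qquad\omega(\varepsilon)\asymp\varepsilon^{2/(d+1)}\quad(d\ge2).$$

The case $d=1$ is a form of the Menshov–Rademacher phenomenon for unconditionally convergent series, see Kwapień and Pełczyński [15] and Bennett [5]. It is included for comparison.

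**Proof.** (Upper bounds). Take $i$, $\mathcal X\times\mathbb C'$, $\pi$ and $\nu$ as in Lemma 2. Thus $\nu$ is a multiple, at most one, of a product probability measure $\mu\otimes\lambda$. Apply Proposition 1 to $\nu-\pi$, and put $\beta=(\beta_0+\lambda)/2$. For a matrix $H$ on $\mathcal X\times\mathbb C'$, the singular value decomposition and the Cauchy–Schwarz inequality give
$$|(\nu-\pi)H|\le\sqrt2\,K_G\,\varepsilon\,(\operatorname{rank}H)^{1/2}\,\|H\|_{L^2(\alpha\otimes\beta)}.\tag{11}$$

Say that $C$ *splits* a set if that set meets both $C$ and $C^c$. We claim that for each $k\ge0$ there is a partition of $\mathcal X$ into at most $K2^{kd}$ parts, each split by half-spaces of total $\beta$-weight at most $2^{-k}$.

To see this, take $M\ge\max(|\mathbb C'|,2^{k+1})$. Replace the boundary of each $C$ by $\lceil M\beta(C)\rceil$ small outward translates which miss $\mathcal X$ and separate $\mathcal X\cap C$ from $\mathcal X\setminus C$. They can all be taken distinct, and their total number lies between $M$ and $2M$. Apply Proposition 2 with $r=2^{k+1}$, and assign each point of $\mathcal X$ to a cell containing it. If $C$ splits a part, then all its hyperplanes meet the interior of the corresponding cell. This proves the claim.

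Let $H_k(x,C)=1$ if $(x',C)\in\mathcal E_i$ for all $x'$ in the part of the $k$th partition containing $x$, and let $H_k(x,C)=0$ otherwise. Then $H_k\le1_{\mathcal E_i}$, with equality unless $C$ splits that part. Therefore
$$\operatorname{rank}H_k\le K2^{kd},\qquad\|1_{\mathcal E_i}-H_k\|_{L^2(\alpha\otimes\beta)}\le2^{-k/2},\qquad\nu(1_{\mathcal E_i}-H_k)\le2^{1-k}.$$
Put $H_{-1}=0$ and apply (11) to each difference $H_j-H_{j-1}$. We get
$$(\nu-\pi)(\mathcal E_i)\le2^{1-k}+(\nu-\pi)H_k\le2^{1-k}+K\varepsilon\sum_{j=0}^k2^{j(d-1)/2}.$$
Choose the least $k$ with $2^{-k}\le\varepsilon^{2/(d+1)}$. Both upper bounds follow from (1).

(Lower bound, $d\ge2$). Choose a smooth $\chi$ with support in $(-1,1)$ such that $\chi^{(d-1)}(0)>0$ and $\psi:=\chi^{(d)}$ satisfies $|\psi|\le1$. Then
$$\int\psi=0,\qquad |\hat\psi(t)|^2\le K\min(1,|t|^{2d})\le K|t|^{d-1}.$$
Write $x=(\mathbf u,v)$, and let $Q$ be uniform on the box $[0,1]^{d-1}\times[-1,d+1]$. Draw $(\mathbf a,b)$ uniformly from $[0,1]^d$. For $0<\eta\le1$ let $P$ have density
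$$1+\psi\big((v-\mathbf a\cdot\mathbf u-b)/\eta\big)$$
with respect to $Q$. This is a probability density because $0\le\mathbf a\cdot\mathbf u+b\le d$. The half-space $\{v\le\mathbf a\cdot\mathbf u+b\}$ shows that
$$\Delta(P,Q)\ge\eta\,\chi^{(d-1)}(0)/(d+2).$$

Let $|f|\le1$ vanish outside the box. For all $(\mathbf a,b)\in\mathbf R^d$ put
$$W(\mathbf a,b)=\int f(\mathbf u,v)\,\psi\big((v-\mathbf a\cdot\mathbf u-b)/\eta\big)\,d\mathbf u\,dv .$$
The Fourier transform of $W$ in $b$ is $\eta\hat\psi(-\eta t)\hat f(-t\mathbf a,t)$. Plancherel's theorem and the substitution $\mathbf w=-t\mathbf a$ give
$$\int W^2\,d\mathbf a\,db=\frac{\eta^2}{2\pi}\int\frac{|\hat\psi(\eta t)|^2}{|t|^{d-1}}\,|\hat f(\mathbf w,t)|^2\,d\mathbf w\,dt\le K\eta^{d+1}.$$
Since $(P-Q)f=W/(d+2)$, we have $\|P-Q\|\le K_1\eta^{(d+1)/2}$ for some $K_1=K_1(d)\ge1$. Take $\eta=(\varepsilon/K_1)^{2/(d+1)}$.

(Lower bound, $d=1$). Let $Q$ be uniform on $[0,1)$, draw $\theta$ from $Q$, and put $N=\lceil1/\varepsilon\rceil$. Let $P$ have density $1+N^{-1}\sum_{j=1}^N\sin2\pi j(x-\theta)$ on $[0,1)$. Parseval's identity gives $\|P-Q\|\le1/(2N)\le\varepsilon$. On the arc $(\theta,\theta+1/2]$, taken modulo one, $P-Q$ has mass
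$$\frac1{\pi N}\sum_{j\le N,\ j\text{ odd}}\frac1j\ge\frac{\log N}{2\pi N}.$$
This arc or its complement is an interval, so $\Delta(P,Q)\ge(\log N)/(4\pi N)$. $\square$

**Note.** Suppose that $E|P_nc-Q_nc|=O(n^{-1/2})$ for each $c\in\mathcal C_b$, with $Q_n$ non-random. The uniform boundedness principle gives $\|P_n-Q_n\|=O(n^{-1/2})$. By Theorem 3, the mean uniform error over half-spaces in dimension $d\ge2$ is then $O(n^{-1/(d+1)})$, with neither tightness nor continuity assumed. This order cannot be improved, even when all $Q_n$ equal the uniform d.l. on a box. $\square$

## 3 Acknowledgements

Several arguments adapt known ideas. Lemma 1 is a gliding hump argument, classical for non-random measures and used in a similar way in [10]. Lemma 3(ii) is the usual passage from discrepancy to a randomized communication protocol. Recursion on rectangles under a product measure, as in Lemma 3(i), occurs in Fox, Pach and Suk [12] and in Harsha, Jain and Radhakrishnan [14]. Those works use homogeneous or nearly homogeneous rectangles, whose role is taken here by the martingale test. The averaging over scales in Example 1 is a Gaussian counterpart of the discrepancy bound for the greater-than function, see Braverman and Weinstein [7]. The estimate of $W$ in Theorem 3 is the classical smoothing property of the Radon transform.

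## References

[1] Alon, N., Haussler, D. and Welzl, E. (1987) Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. *Proc. 3rd Symposium on Computational Geometry*, 331–340.

[2] Alon, N., Pach, J., Pinchasi, R., Radoičić, R. and Sharir, M. (2005) Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory A*, **111**, 310–326.

[3] Belyaev, Yu.K. (1996) Weakly approaching sequences of random distribution laws with applications to resampling. *Research Report 1996-8, Department of Mathematical Statistics, Umeå University.*

[4] Belyaev, Yu.K. and Sjöstedt-de Luna, S. (2000) Weakly approaching sequences of random distributions. *Journal of Applied Probability*, **37**, 807–822.

[5] Bennett, G. (1976) Unconditional convergence and almost everywhere convergence. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **34**, 135–155.

[6] Billingsley, P. and Topsøe, F. (1967) Uniformity in weak convergence. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **7**, 1–16.

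[7] Braverman, M. and Weinstein, O. (2016) A discrepancy lower bound for information complexity. *Algorithmica*, **76**, 846–864.

[8] Chazelle, B. and Friedman, J. (1990) A deterministic view of random sampling and its use in geometry. *Combinatorica*, **10**, 229–249.

[9] D'Aristotile, A., Diaconis, P. and Freedman, D. (1988) On merging of probabilities. *Sankhyā A*, **50**, 363–380.

[10] Davydov, Yu. and Rotar, V. (2009) On asymptotic proximity of distributions. *Journal of Theoretical Probability*, **22**, 82–98.

[11] Dudley, R.M. (1978) Central limit theorems for empirical measures. *Annals of Probability*, **6**, 899–929.

[12] Fox, J., Pach, J. and Suk, A. (2016) A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. *SIAM Journal on Computing*, **45**, 2199–2223.

[13] van Handel, R. (2013) The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, **155**, 911–934.

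[14] Harsha, P., Jain, R. and Radhakrishnan, J. (2016) Partition bound is quadratically tight for product distributions. *Proc. 43rd ICALP.*

[15] Kwapień, S. and Pełczyński, A. (1970) The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, **34**, 43–68.

[16] Linial, N. and Shraibman, A. (2009) Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, **18**, 227–245.

[17] Matoušek, J. (2002) Lectures on Discrete Geometry. *Springer, N.Y.*

[18] Palm, N. and Nagler, T. (2025) Uniform central limit theorems for non-stationary processes via relative weak convergence. *arXiv:2505.02197.*

[19] Pisier, G. (2012) Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, **49**, 237–323.
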